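# Testing a d-Separator versus Learning without One: The Regret Frontier under Monotone Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal bandit algorithms incur less regret when an observed context d-separates the action from the reward. Protecting such an algorithm against arbitrary failures of separation has a cost that grows linearly with the number of actions. We study one classical failure: the action has no direct effect, but a hidden scalar affects the reward arbitrarily and an ordered context monotonically. The context marginals are known. In the worst case over these marginals, we determine the Pareto frontier between regret with and without separation, up to powers of $\log T$. For $K$ actions, $k$ contexts and horizon $T$ with $K\ge T\ge k^2$, the frontier depends on $K$ only through $\min\{k,\log K\}$ and $\min\{\sqrt k,\log K\}$. These quantities govern learning under confounding and testing for it, respectively. In this range, and up to logarithms, a policy that is minimax optimal under confounding gains nothing from a d-separator when $\log K\le\sqrt k$, and can gain exactly a factor $\sqrt k$ when $\log K\ge k$.

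## 1 Introduction

An experimenter choosing among many interventions can often record an intermediate variable, such as the dose that a patient actually took. If this variable d-separates the intervention from the outcome, data gathered under one intervention help to evaluate the others. Separation can fail even when the intervention has no direct effect, because patients who take larger doses may differ from those who take smaller ones. How much must the experimenter pay for protection against this failure?

Bilodeau, Wang, and Roy [3] introduced a framework for such questions. With $K$ actions and a context taking $k$ values, regret of order $\sqrt{kT}$ is attainable, up to logarithms, in *conditionally benign* environments. Arbitrary environments require $\sqrt{KT}$. They proved that a policy attaining the second rate cannot improve on it in the benign class. They also gave an algorithm, HAC-UCB, that attains the benign rate and has worst-case regret growing as $T^{3/4}$. Liu, Attias, and Roy [19] then showed that the optimal pairs of benign regret $R_1$ and worst-case regret $R_2$ satisfy $R_1R_2\approx KT$.

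By this trade-off, a policy with the benign rate has essentially no other guarantee once $K\ge\sqrt{kT}$. Yet large action sets are where d-separators help most. Excluding direct effects does not by itself make such action sets tractable (Proposition 3.2). We therefore add a standard assumption from the instrumental variables literature: the context is monotone in a scalar confounder. This places no restriction on the marginals or on how the confounder affects the reward.

**Contributions.** We find the frontier for this class, in the worst case over known marginals, whenever $k\le\min\{K,T\}$. Write $\lesssim$ and $\approx$ for relations that hold up to a universal constant times a fixed power of $\log T$. For $K\ge T\ge k^2$ and $R_2$ below a small constant times $T$, the achievable region is

$$
R_2\gtrsim\big(k\min\{k,\log K\}\big)^{1/3}T^{2/3},\qquad
R_1\gtrsim\sqrt{kT}+k\min\{\sqrt k,\log K\}\,\frac{T^2}{R_2^2}. \tag{1}
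$$

Our results are (a) lower bounds, obtained by hiding a random code in the confounder; (b) a matching algorithm for every family of marginals; and (c) an example with three contexts showing that the logarithms in the upper bound cannot all be removed.

**Impact.** The two minima in (1) show how far the impossibility theorem of [3] extends within this class. For $\log K\le\sqrt k$, minimizing $R_2$ forces $R_1\approx R_2$, just as in [3]. With more actions, testing the d-separator becomes cheaper than learning without it, and a policy with optimal $R_2$ can have polynomially smaller $R_1$.

## 2 Preliminaries

### 2.1 Problem Setting

Let $|\mathcal A|=K\ge2$ and $\mathcal Z=[k]$ with $k\ge2$. An *environment* $\nu$ assigns to each action $a$ a distribution $\nu_a$ on $\mathcal Z\times[0,1]$. In round $t$, a possibly randomized policy $\pi$ selects $A_t$ and observes a fresh draw $(Z_t,Y_t)\sim\nu_{A_t}$. The policy knows $T$ and the marginals $q_a(z)=\mathbb P_{\nu_a}[Z=z]$. With $\mu(a)=\mathbb E_{\nu_a}[Y]$, its regret is

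$$R_{\nu,\pi}(T)=T\max_a\mu(a)-\mathbb E\sum_{t=1}^T\mu(A_t).$$

An environment is *conditionally benign* if the law of $Y$ given $Z$ does not depend on the action. Let $\mathcal B(q)$ be the set of these environments with marginals $q$.

### 2.2 Existing Guarantees

We use two published bandit results. First, the C-UCB algorithm of Lu et al. [21] has regret at most

$$2k+6\sqrt{kT\log T}+(\log T)\sqrt{2T}$$

on $\mathcal B(q)$, for every finite action set [3]. Second, $k$-armed Bernoulli bandits have minimax regret $\Omega(\sqrt{kT})$ for $T\ge k$ [2]. When $K\ge k$, this lower bound applies to $\mathcal B(q)$ with point-mass marginals.

## 3 Monotone Confounding Property

Define $F_a(z)=\sum_{z'\le z}q_a(z')$ and $I_a(z)=(F_a(z-1),F_a(z)]$.

**Definition 3.1.** An environment is *monotonically confounded* if there is a Markov kernel $\kappa$ such that every $\nu_a$ is generated as follows. Draw $U$ uniformly from $(0,1]$, let $Z$ be the context with $U\in I_a(Z)$, and draw $Y\sim\kappa(Z,U)$. Let $\mathcal M(q)$ denote this class.

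Equivalently, the graph is $A\to Z\to Y$ with a hidden real-valued common cause $U$ of $Z$ and $Y$, and $Z$ is a nondecreasing function of $U$ under each action [5, 12]. For binary contexts, this is the "no defiers" condition of Imbens and Angrist [11, 22].

Writing $g_z(u)\in[0,1]$ for the mean of $\kappa(z,u)$, we have

$$\mathbb E_{\nu_a}\big[Y\,\mathbb I\{Z=z\}\big]=\int_{I_a(z)}g_z(u)\,du. \tag{2}$$

The functions $g_z$ need only be measurable.

**Proposition 3.2.** *For every $q$, $\mathcal B(q)\subseteq\mathcal M(q)$. Without monotonicity, the same graph realizes every $K$-armed Bernoulli bandit with a binary context that is uniform and independent of the reward.*

*Proof.* For the first claim, let $\kappa$ ignore $u$. For the second, set $t_a=(1-\mu(a))/2$. Let $Z=1$ if $U\in(t_a,t_a+1/2]$, and $Z=2$ otherwise. Let $Y=1$ exactly when $Z=1$ and $U\le1/2$, or $Z=2$ and $U>1/2$. Then $\mathbb P[Z=z,Y=1]=\mu(a)/2$ for both values of $z$. ∎

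## 4 Regret Bounds

For an accuracy $\varepsilon\in(0,1]$, let $\lambda(\varepsilon)=\log(2+K\varepsilon/k)$ and define

$$
D_{\rm learn}(\varepsilon)=\min\Big\{K,\ \frac k\varepsilon\min\{k,\lambda(\varepsilon)\}\Big\},\qquad
D_{\rm test}(\varepsilon)=\min\Big\{K,\ \frac k\varepsilon\min\{\sqrt k,\lambda(\varepsilon)\}\Big\}.
$$

Both act as effective numbers of arms. Each is nonincreasing and at most doubles when $\varepsilon$ is halved. Also, $D_{\rm test}(\varepsilon)=\min\{D_{\rm learn}(\varepsilon),k^{3/2}/\varepsilon\}$. Proofs for this section are in the appendices.

### 4.1 Lower Bounds on Adaptivity

**Theorem 4.1.** *There is a universal $c\in(0,1)$ with the following property. For all $K,k\ge2$, $T\ge1$ and $\varepsilon\in(0,c]$, there are marginals $q$ such that any policy with $\sup_{\nu\in\mathcal M(q)}R_{\nu,\pi}(T)\le\varepsilon T$ satisfies*

$$\varepsilon^2T\ge c\,D_{\rm learn}(\varepsilon)\qquad\text{and}\qquad\sup_{\nu\in\mathcal B(q)}R_{\nu,\pi}(T)\ge c\,\frac{D_{\rm test}(\varepsilon)}{\varepsilon}.$$

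For very large $K$, the construction has about $k/\varepsilon$ groups of actions, and confounding gives each group a hidden sign pattern across the contexts. Detecting that a group has a pattern takes about $\sqrt k/\varepsilon^2$ rounds. Deciding whether any action in the group matches the pattern takes about $k/\varepsilon^2$ rounds.

For fixed $k$, both effective numbers of arms are $O(1/\varepsilon)$. A second construction adds a logarithm.

**Theorem 4.2.** *If $k\ge3$ and $K\ge\varepsilon^{-2}$, then Theorem 4.1 also holds with both $D_{\rm learn}(\varepsilon)$ and $D_{\rm test}(\varepsilon)$ replaced by $\varepsilon^{-1}\log(1/\varepsilon)$.*

### 4.2 Upper Bounds via Hypothesis Testing

Our algorithm uses two subroutines, each of which plays only actions from a given set $\mathcal A'$. **Estimate** approximates all means in $\mathcal A'$ to accuracy $\gamma$. **Test** fits a benign model, and then either rejects it or returns its predicted means as accurate to $\gamma$.

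**Algorithm 1** (input $\varepsilon$). Start with $\mathcal A'=\mathcal A$. For $\gamma=1/2,1/4,\dots$, ending with the first value that is at most $\varepsilon$:

1. If $k^{3/2}/\gamma<D_{\rm learn}(\gamma)$, run Test$(\mathcal A',\gamma)$.
2. If Test was skipped or rejected, run Estimate$(\mathcal A',\gamma)$.
3. Using the returned $\hat\mu$, keep the actions with $\hat\mu(a)\ge\max_{b\in\mathcal A'}\hat\mu(b)-2\gamma$.

Then run C-UCB on $\mathcal A'$. Stop whenever $T$ rounds have elapsed.

**Theorem 4.3.** *There is a universal $C$ such that, for all $K\ge2$, $2\le k\le T$, $\varepsilon\in[1/T,1]$ and $q$, Algorithm 1 satisfies*

$$
\begin{aligned}
\sup_{\nu\in\mathcal M(q)}R_{\nu,\pi}(T)&\le4\varepsilon T+C(\log T)^9D_{\rm learn}(\varepsilon)/\varepsilon,\\
\sup_{\nu\in\mathcal B(q)}R_{\nu,\pi}(T)&\le C(\log T)\sqrt{kT}+C(\log T)^9D_{\rm test}(\varepsilon)/\varepsilon.
\end{aligned}
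$$

The main difficulty is that the surviving marginals can form an arbitrary subset of a $(k-1)$-dimensional simplex. By (2), each observable mean is a difference of two values of a Lipschitz function. We regard it as an edge in a graph, and recover all edges from short paths in a sparse subgraph.

## 5 The Pareto Frontier

Call $(R_1,R_2)$ *achievable* if, for every $q$, some policy has regret at most $R_1$ on $\mathcal B(q)$ and at most $R_2$ on $\mathcal M(q)$. Theorems 4.1 and 4.3, together with Section 2.2, give the following.

**Corollary 5.1.** *Let $k\le\min\{K,T\}$ and $\varepsilon\in[1/T,c]$. If $(R_1,\varepsilon T)$ is achievable, then*

$$\varepsilon^2T\ge cD_{\rm learn}(\varepsilon)\qquad\text{and}\qquad R_1=\Omega\big(\sqrt{kT}+D_{\rm test}(\varepsilon)/\varepsilon\big).$$

*Conversely, if the first inequality holds, some achievable pair has $R_2\lesssim\varepsilon T$ and $R_1\lesssim\sqrt{kT}+D_{\rm test}(\varepsilon)/\varepsilon$.*

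For $K\le k/\varepsilon$, this recovers the bound $R_1R_2=\Omega(KT)$ of [19] using only monotonically confounded environments.

Now suppose $K\ge T\ge k^2$. The first inequality gives $D_{\rm learn}(\varepsilon)\le cT<K$, so the minima with $K$ are inactive. Moreover, $\lambda(\varepsilon)\approx\log K$. This yields (1). Writing $\Lambda=\min\{k,\log K\}$ and $\Lambda'=\min\{\sqrt k,\log K\}$, the endpoints of the frontier are as follows, up to logarithms.

| | General $K\ge T$ | $\log K=O(\log T)$ | $\log K\ge k$ |
|---|---|---|---|
| Least $R_2$ | $(k\Lambda)^{1/3}T^{2/3}$ | $k^{1/3}T^{2/3}$ | $k^{2/3}T^{2/3}$ |
| Least $R_1$ at that $R_2$ | $(\Lambda'/\Lambda)(k\Lambda)^{1/3}T^{2/3}$ | $k^{1/3}T^{2/3}$ | $k^{1/6}T^{2/3}$ |
| Least $R_2$ given $R_1\approx\sqrt{kT}$ | $k^{1/4}\sqrt{\Lambda'}\,T^{3/4}$ | $k^{1/4}T^{3/4}$ | $k^{1/2}T^{3/4}$ |

**Remark 5.2.** Robustness to arbitrary environments can be retained. Given $R\in[K,T]$, precede Algorithm 1 by elimination phases that sample every surviving action directly, down to accuracy $K/R$. The elimination argument of Appendix A.4 then applies in every environment. These phases cost $O(R\log T)$ and, with high probability, keep an optimal action and leave only gaps of at most $4K/R$. Both bounds of Theorem 4.3 grow by $O(R\log T)$, and regret is always $O(R\log T+KT/R)$. For $R\le\sqrt{KT}$, this is the trade-off of [19].

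## 6 Related Work

The closest works are [3] and [19], which compare benign environments with all environments. Eldowa et al. [7] and Drazkowski et al. [6] refine guarantees under a valid separator, including for adversarial rewards. Kallus [15] studies bandits whose arms are instruments, with one instrument per treatment and an emphasis on other notions of regret.

For $k=2$, the mean reward is a Lipschitz function of $q_a(1)$. Accordingly, the powers of $T$ in (1) are familiar from continuum-armed bandits [16] and from the adaptation results of Locatelli and Carpentier [20] and Hadiji [10]. For larger $k$, a Lipschitz reduction gives only $T^{k/(k+1)}$. Discretizing $U$ gives a misspecified linear bandit, where approximation errors can be amplified by the square root of the dimension [17]. Our contribution is to avoid both losses and to identify the dependence on $k$ and $K$.

Several tools are classical. The algorithm uses action elimination [9], greedy graph spanners [1], a Kiefer–Wolfowitz type design, and Levin's idea of spreading work over scales [18]. The lower bounds use the second-moment method for detection [13], soft covering [23], and graphs of large girth [8]. Grouped actions also appear in lower bounds for bandits with expert advice [4, 14].

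## 7 Discussion

Under monotone confounding, the least possible regret is set by a learning problem, while the price paid in benign environments is set by a testing problem. Our bounds match in the worst case over $q$, and we do not characterize each family of marginals separately. The algorithm needs exact marginals and the ordering of the contexts, and it enumerates the actions. Theorem 4.2 shows that some logarithmic factor is necessary, but its exact power remains open.

## A Proof of the Upper Bound

Let $L=\lceil c_1\log T\rceil$ for a large universal $c_1$. "With high probability" means with probability at least $1-T^{-2}$. The choice of $L$ permits union bounds over $\mathrm{poly}(T,L)$ events of probability at most $2e^{-L}$.

Fix a nonempty $\mathcal A'\subseteq\mathcal A$ and $\gamma\in[1/(2T),1/2]$. A *level* is a power of two $m$ with $1\le m\le k$, so there are at most $L$ levels. For functions $h=(h_z)_z$, write $h[a,z]=\int_{I_a(z)}h_z(u)\,du$.

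### A.1 Representing Actions by Probes

A *probe* $p$ of level $m$ consists of an action $b_p\in\mathcal A'$ and a set $S_p$ of $m$ contexts.

**Lemma A.1.** *Let $\rho_a(z)\ge0$ satisfy $\sum_z\rho_a(z)\le1$ for each $a\in\mathcal A'$. From $q$ and $\rho$, one can construct probes and coefficients $\alpha_a(p,z)\in\{0,\pm1\}$, zero unless $z\in S_p$, such that:*

1. *each level has at most $P=34kL^2/\gamma$ probes;*
2. *a probe of level $m$ has $\rho_{b_p}(z)\le1/m$ for $z\in S_p$;*
3. *each $\alpha_a$ has at most $4mL$ nonzero entries at level $m$, and at most $kL$ in total;*
4. *for all $a\in\mathcal A'$ and all measurable $h$ with $|h_z|\le1$,*

$$\Big|\sum_zh[a,z]-\sum_{p,z}\alpha_a(p,z)\,h[b_p,z]\Big|\le\gamma/2.$$

*Proof.* Fix a level $m$ and partition $[0,1]$ into $M=\lceil16mL^2/\gamma\rceil$ equal bins. For each context $z$, maintain an initially empty graph on the bins. Call $(a,z)$ *spanned* if the bins containing the two endpoints of $I_a(z)$ are at distance at most $L$ in this graph.

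While some $a\in\mathcal A'$ has $m$ unspanned contexts with $\rho_a(z)\le1/m$, form a probe from $a$ and $m$ such contexts. For each of them, join the two endpoint bins in that context's graph. This gives property 2.

Every new edge joins vertices at distance greater than $L$, so each graph has girth at least $L+2$. A graph with more than $2M$ edges has a subgraph of minimum degree at least three. In that subgraph, a ball of radius $\lfloor L/2\rfloor$ would contain more than $2^{\lfloor L/2\rfloor}\ge M$ vertices, which is impossible. Hence there are at most $2Mk/m\le P$ probes at this level.

At termination, each action has at most $2(m-1)$ unspanned contexts: at most $m-1$ with weight above $1/m$, and at most $m-1$ others. In particular, every pair is spanned at level 1. Assign $(a,z)$ to the highest level at which it is spanned.

For fixed $a$, the contexts assigned to a level $m$ below the top are unspanned at level $2m$, so there are fewer than $4m$ of them. The top level receives at most $k<2m$ contexts.

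For each $(a,z)$, take a shortest path at its assigned level from the bin of the left endpoint to the bin of the right endpoint. Give an edge coefficient $+1$ if the path traverses its interval from left to right, and $-1$ otherwise. This gives property 3.

Finally, $H_z(u)=\int_0^uh_z$ is 1-Lipschitz. Telescoping along the path recovers $h[a,z]$ up to at most $L+1$ differences of $H_z$ between points in a common bin. The error is at most $2L/M\le\gamma/(8mL)$. Summing over at most $4m$ contexts per level and at most $L$ levels gives property 4. ∎

### A.2 Estimation

**Lemma A.2.** *There is a procedure Estimate using $O(L^7D_{\rm learn}(\gamma)/\gamma^2)$ rounds such that, for every $\nu\in\mathcal M(q)$, with high probability $\max_{a\in\mathcal A'}|\hat\mu(a)-\mu(a)|\le\gamma$.*

*Proof.* If $D_{\rm learn}(\gamma)=K$, then $K\le2T^3$. Play each action $\lceil L/\gamma^2\rceil$ times and apply Hoeffding's inequality.

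Otherwise, apply Lemma A.1 with $\rho=q$. For each probe, play $b_p$ for

$$n=\big\lceil36L^2\big(L+\min\{\log K,kL^2\}\big)/\gamma^2\big\rceil$$

rounds, obtaining $(Z_{p,i},Y_{p,i})_{i\le n}$. Set

$$\hat\mu(a)=\frac1n\sum_p\sum_{i=1}^n\alpha_a(p,Z_{p,i})\,Y_{p,i}.$$

By (2) and property 4, the bias is at most $\gamma/2$. By properties 2 and 3, the variance is at most $n^{-1}\sum_m4mL/m\le4L^2/n$. The centered summands are independent and bounded by $2/n$. Bernstein's inequality therefore bounds the probability of a deviation above $\gamma/2$ by $2\exp(-n\gamma^2/(36L^2))$.

There are at most $LPk$ pairs $(p,z)$, and $2LPk+1\le e^L$. By property 3, the number of distinct vectors $\alpha_a$ is at most $\min\{K,e^{kL^2}\}$. A union bound over these vectors gives failure probability at most $2e^{-L}$.

Since $\log K\le\lambda(\gamma)+L$, the total of at most $LPn$ rounds is as claimed. ∎

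### A.3 Testing

**Lemma A.3.** *There is a procedure Test using $O(L^9k^{3/2}/\gamma^3)$ rounds that either rejects or returns $\hat\mu$. For every $\nu\in\mathcal M(q)$, with high probability:*

1. *if $\nu$ is conditionally benign, it does not reject;*
2. *if it does not reject, $\max_{a\in\mathcal A'}|\hat\mu(a)-\mu(a)|\le\gamma$.*

*Proof.* Put $\beta=\gamma/(16L^2)$ and $\eta^2=\beta^2/(12\sqrt k)$. Ignore contexts that have probability zero under every action in $\mathcal A'$.

**Step 1: Fit the benign model.** Let $\bar q$ maximize $\sum_z\log\bar q(z)$ over mixtures of $\{q_a:a\in\mathcal A'\}$. First-order optimality gives $\sum_zq_a(z)/\bar q(z)\le k$ for all $a\in\mathcal A'$.

Play this mixture for $n_0=\lceil3Lk/\eta^2\rceil$ rounds. Let $\hat\theta(z)$ be $\sum_iY_i\mathbb I\{Z_i=z\}/(n_0\bar q(z))$, clipped to $[0,1]$. With $w(z)^2=3L/(n_0\bar q(z))$, we have $\sum_zq_a(z)w(z)^2\le\eta^2$.

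If $\nu$ is benign with conditional means $\theta$, then

$$|\hat\theta(z)-\theta(z)|\le w(z) \tag{3}$$

except with probability $2e^{-L}$ for each $z$. This follows from Bernstein's inequality when $w(z)\le1$, and is trivial otherwise.

Apply Lemma A.1 with $\rho_a(z)=q_a(z)(1+w(z)^2/\eta^2)/2$. For a probe of level $m$ and $z\in S_p$, property 2 and the AM–GM inequality give

$$q_{b_p}(z)\le2/m,\qquad q_{b_p}(z)w(z)\le\eta/m. \tag{4}$$

Condition on $\hat\theta$. Define $h_z=g_z-\hat\theta(z)$ and $d_p(z)=h[b_p,z]$. For $S\subseteq S_p$, let $V_p(S)=\sum_{z\in S}d_p(z)^2$.

**Step 2: Estimate squared residuals.** Under $b_p$, the vector $X=((Y-\hat\theta(z))\mathbb I\{Z=z\})_{z\in S}$ has mean $d=(d_p(z))_{z\in S}$. Its second-moment matrix is diagonal, so (4) shows that its covariance satisfies $\Sigma\preceq(2/m)I$.

Let $\bar X,\bar X'$ be averages over two independent batches of $n$ plays. Then $\langle\bar X,\bar X'\rangle$ has mean $V=V_p(S)$ and variance

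$$\frac{2d^\top\Sigma d}{n}+\frac{\operatorname{tr}\Sigma^2}{n^2}\le\frac{4V}{mn}+\frac{4|S|}{m^2n^2}.$$

Twice the standard deviation is at most $V/2+12\sqrt{|S|}/(mn)$. By Chebyshev's and Hoeffding's inequalities, the median $\hat V_p(S)$ of $8L+1$ independent repetitions satisfies

$$|\hat V_p(S)-V_p(S)|\le\frac{V_p(S)}2+\frac{12\sqrt{|S|}}{mn} \tag{5}$$

except with probability $e^{-L}$.

**Step 3: Define the test.** For each nonempty level $m$, let $\tau=\beta/m$, and let $r_m$ be the largest power of two not exceeding $\sqrt m$. For each $r\in\{1,2,4,\dots,r_m\}$, draw $\lceil LP/r\rceil$ probes independently and uniformly from that level. For each draw, collect fresh data for Step 2 with $n=\lceil192r\sqrt m/\beta^2\rceil$, using the same data for all $S$.

Reject if some draw satisfies either

- $\hat V_p(S_p)>m\tau^2/(4r)$, or
- $r=r_m$ and $\hat V_p(\{z\})>\tau^2/4$ for some $z\in S_p$.

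Otherwise, return $\hat\mu(a)=\sum_zq_a(z)\hat\theta(z)$.

The last term of (5) is at most $m\tau^2/(16r)$ for the first statistic. It is at most $\tau^2/8$ for the second, since $r_m>\sqrt m/2$. Assume from now on that (5) holds for all these statistics.

Each pair $(m,r)$ uses $O(L^2P\sqrt m/\beta^2)$ rounds. Summing over $(m,r)$ and adding $n_0$ gives the stated cost.

**Step 4: Benign environments pass.** By (3) and (4), $d_p(z)^2\le\eta^2/m^2=\tau^2/(12\sqrt k)$. Since $r\le\sqrt k$, (5) gives

$$\hat V_p(S_p)\le\frac{m\tau^2}{8r}+\frac{m\tau^2}{16r},\qquad\hat V_p(\{z\})\le\frac{\tau^2}8+\frac{\tau^2}8.$$

Neither threshold is exceeded.

**Step 5: Inaccurate fits are rejected.** Suppose $|\sum_zh[a,z]|>\gamma$ for some $a\in\mathcal A'$. By property 4, at some level $m$ the sum of $|d_p(z)|$ over the support of $\alpha_a$ exceeds $\gamma/(2L)=8mL\tau$. By property 3, entries smaller than $\tau$ contribute at most $4mL\tau$. The squares of the remaining entries therefore sum to more than $4mL\tau^2$.

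Call a probe at this level *marked* if $|d_p(z)|\ge\tau$ for some $z\in S_p$. We have shown

$$\sum_{p\text{ marked}}V_p(S_p)>4mL\tau^2. \tag{6}$$

Any fixed set of $r$ probes at this level is hit by the draws for $(m,r)$, except with probability $(1-r/P)^{LP/r}\le e^{-L}$.

If at least $r_m$ probes are marked, one of them is therefore drawn at $r=r_m$. For a suitable $z$, it has $\hat V_p(\{z\})\ge\tau^2/2-\tau^2/8$, and the test rejects.

Otherwise, sort the values $V_p(S_p)$ of the marked probes as $V_{(1)}\ge V_{(2)}\ge\cdots$. Grouping the ranks into at most $L$ blocks $[r,2r)$, inequality (6) gives a power of two $r<r_m$ with $rV_{(r)}>4m\tau^2$. One of the top $r$ probes is drawn for $(m,r)$. It has $\hat V_p(S_p)\ge2m\tau^2/r-m\tau^2/(16r)$, and again the test rejects.

A union bound over the exceptional events completes the proof. ∎

### A.4 Proof of Theorem 4.3

Truncation can only decrease regret, so we analyze all phases as if they were completed. There are at most $\log_2T+1$ phases. The event that a subroutine fails thus contributes at most 2 to the regret.

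Outside this event, all estimates used in phase $\gamma$ are $\gamma$-accurate. An optimal action survives, and every survivor has gap at most $4\gamma$. Hence the actions played during phase $\gamma$ have gap at most $8\gamma$.

By Lemmas A.2 and A.3, this phase contributes $O(L^9D_{\rm learn}(\gamma)/\gamma)$ regret. In a benign environment, Test does not reject, and the contribution is $O(L^9D_{\rm test}(\gamma)/\gamma)$. The last accuracy is at least $\varepsilon/2$, so $\sum_\gamma D(\gamma)/\gamma\le8D(\varepsilon)/\varepsilon$ for either choice of $D$.

The remaining rounds contribute at most $4\varepsilon T$. In a benign environment, they also satisfy the C-UCB bound, because the surviving set contains an optimal action. ∎

## B Proofs of the Lower Bounds

### B.1 A Code That Is Hard to Detect

For $m\ge1$, $v\in(0,1/60]$ and $\sigma\in[-1,1]^m$, define a distribution on $\{\perp\}\cup([m]\times\{\pm1\})$ by

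$$Q_\sigma(\perp)=\frac{14}{15},\qquad Q_\sigma(z,\xi)=\frac{1+30v\,\xi\,\sigma(z)}{30m}.$$

For a prior $\Pi$, let $Q_\Pi^n=\int Q_\sigma^{\otimes n}\,d\Pi(\sigma)$. We identify a list of vectors with the uniform prior on it, and write $Q_0^n=Q_0^{\otimes n}$.

**Lemma B.1.** *There is a universal $c_0>0$ such that the following holds for every integer $N\ge1$. Set*

$$n_1=c_0\min\{\sqrt m,\log 2N\}/v^2,\qquad n_2=c_0\min\{m,\log2N\}/v^2.$$

*There are a nonempty list $\mathcal C$ of at most $N$ vectors in $\{\pm1\}^m$ and a prior $\Pi$ on $[-1,1]^m$ such that:*

1. *$\max_{x\in\mathcal C}\langle\sigma,x\rangle\le m/2$ almost surely under $\Pi$;*
2. *$\mathrm{TV}(Q_{\mathcal C}^n,Q_0^n)\le1/4$ for integers $n\le n_1$;*
3. *$\mathrm{TV}(Q_{\mathcal C}^n,Q_\Pi^n)\le1/4$ for integers $n\le n_2$.*

*Proof.* Let $\ell_\sigma=dQ_\sigma^{\otimes n}/dQ_0^n$. Direct calculation gives

$$\mathbb E_0[\ell_\sigma\ell_{\sigma'}]=\Big(1+\frac{60v^2\langle\sigma,\sigma'\rangle}m\Big)^n\le\exp\Big(\frac{60v^2n\langle\sigma,\sigma'\rangle}m\Big). \tag{7}$$

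We use $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and take $c_0$ sufficiently small. Put $r=\min\{m/16,\log N\}$.

If $r<8$, then $\min\{m,\log2N\}\le128$. Take a single codeword, and let $\Pi$ be the point mass at zero. All three claims follow from (7).

If $r\ge8$, take $n=\lfloor n_2\rfloor$, so that $60v^2n\le r/2$. Let $\mathcal U$ be uniform on $\{\pm1\}^m$, and draw $\lfloor e^r\rfloor$ independent codewords from $\mathcal U$. By Cauchy–Schwarz, independence and (7),

$$\mathbb E_{\mathcal C}\,\mathrm{TV}(Q^n_{\mathcal C},Q^n_{\mathcal U})\le\frac12\sqrt{e^{r/2}/\lfloor e^r\rfloor}\le\frac18.$$

Fix a list attaining this bound. The bound also holds for every smaller $n$.

By Hoeffding's inequality, a uniform $\sigma$ violates claim 1 with probability at most $e^{r-m/8}\le1/8$. Let $\Pi$ be $\mathcal U$ conditioned on no violation. Claims 1 and 3 follow.

Finally, averaging (7) over independent uniform $\sigma,\sigma'$ gives

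$$1+\chi^2(Q_{\mathcal U}^n\|Q_0^n)\le\exp\big((60v^2n)^2/(2m)\big).$$

For $n\le n_1$, this yields $\mathrm{TV}(Q_{\mathcal U}^n,Q_0^n)\le1/8$, and claim 2 follows. ∎

### B.2 Proof of Theorem 4.1

**Marginals.** Let $m=k-1$. Let $J$ be the largest odd integer for which $v=1/(20J)$ exceeds $480\varepsilon$. For small $c$, we have $J\ge9$ and $v\le960\varepsilon$. Set

$$B=\min\{K-1,mJ\},\qquad N=\lfloor(K-1)/B\rfloor,\qquad\delta=1/(5mJ),$$

and take $\mathcal C$ and $\Pi$ from Lemma B.1.

A safe action $a_0$ always produces context $k$. For each group $s\in\{0,\dots,B-1\}$ and each $x\in\mathcal C$, include an action $(s,x)$ with

$$F_{s,x}(z)=\delta(zJ+4s+x_z),\qquad z\in[m].$$

These values increase with $z$ and are below 1. Moreover, $q_{s,x}(z)\ge\delta(J-2)\ge1/(15m)$ for $z\in[m]$. Add copies of $a_0$ until there are $K$ actions.

**Environments.** Given vectors $\sigma_s\in[-1,1]^m$, define for $z\in[m]$

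$$G_z(u)=\frac\delta4\sum_s\sum_{\xi=\pm1}\xi\,\sigma_s(z)\,\big(1-|u/\delta-zJ-4s-\xi|\big)_+.$$

The supports of these tents have disjoint interiors, so $|G_z'|\le1/4$ almost everywhere. Use Bernoulli rewards with $g_z=1/2+G_z'$ for $z\le m$ and $g_k=1/2+v/4$. This environment belongs to $\mathcal M(q)$, and it is benign when every $\sigma_s$ is zero.

At the right endpoint of $I_{s,x}(z)$, the function $G_z$ equals $\delta\sigma_s(z)x_z/4=v\sigma_s(z)x_z/m$. At the left endpoint it vanishes. For $z=1$ this is immediate. For $z>1$, the integer $F_{s,x}(z-1)/\delta$ has the opposite parity to all tent centers, because $J$ is odd. Consequently,

$$\mathbb P_{s,x}[Z=z,Y=1]=\frac{q_{s,x}(z)}2+\frac{v\,\sigma_s(z)x_z}m\qquad(z\le m), \tag{8}$$

$$\mu(s,x)=\frac12+\frac v4q_{s,x}(k)+\frac{v\langle\sigma_s,x\rangle}m,\qquad\mu(a_0)=\frac12+\frac v4. \tag{9}$$

**Simulation.** A play of $(s,x)$ can be simulated from one sample of $Q_{\sigma_s}$, without knowing $\sigma_s$. On seeing $(z,\xi)$, output $Z=z$ and $Y=\mathbb I\{\xi=x_z\}$. On seeing $\perp$, draw $Z$ proportionally to $q_{s,x}(z)-\mathbb I\{z\le m\}/(15m)$. Then draw a Bernoulli reward with mean $1/2+v/4$ if $Z=k$, and mean $1/2$ otherwise. This reproduces (8). We may thus give each group its own stream of samples.

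**Forced exploration.** Fix a policy as in the theorem, and let $T_s$ count its plays in group $s$. Consider either of two experiments:

- all $\sigma_s$ are zero, and $n=n_1$;
- the $\sigma_s$ are independent draws from $\Pi$, and $n=n_2$.

We claim that in both experiments, for every $s$,

$$\mathbb E\,T_s>\tfrac14\min\{n,T/2\}. \tag{10}$$

Otherwise, the event $E=\{T_s\le\min\{n,T/2\}\}$ has probability at least $3/4$. It depends on the stream of group $s$ only through its first $\lfloor n\rfloor$ samples. Replace $\sigma_s$ by an independent uniform element of $\mathcal C$. By Lemma B.1, $E$ still has probability at least $1/2$.

By (9), action $(s,\sigma_s)$ now has mean at least $1/2+v$. By claim 1 of Lemma B.1, every action outside group $s$ has mean at most $1/2+3v/4$. The average regret is therefore at least $\frac12\cdot\frac T2\cdot\frac v4>\varepsilon T$, a contradiction.

**Conclusion.** In the first experiment, the environment is benign. Every $(s,x)$ has gap at least $v/60$, since $q_{s,x}(k)\le14/15$. By (10), the regret exceeds $vB\min\{n_1,T/2\}/240$. It is also at most $\varepsilon T<vT/480$. Thus $n_1<T/2$, and

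$$\sup_{\nu\in\mathcal B(q)}R_{\nu,\pi}(T)\ge vBn_1/240. \tag{11}$$

In the second experiment, summing (10) over the groups gives $T>B\min\{n_2,T/2\}/4$. If $B\ge8$, this forces

$$T>Bn_2/4. \tag{12}$$

If $B<8$, then $K=B+1\le8$, and $T>2n_1$ already gives $\varepsilon^2T=\Omega(D_{\rm learn}(\varepsilon))$.

It remains to substitute the parameters. If $B=K-1$, then $Bn_1$ and $Bn_2$ are both $\Omega(K/\varepsilon^2)$. Otherwise, $B=mJ=\Theta(k/\varepsilon)$ and $2N\ge\max\{2,K\varepsilon/k\}$, so $\log2N\ge\lambda(\varepsilon)/2$. In either case,

$$Bn_1=\Omega(D_{\rm test}(\varepsilon)/\varepsilon^2),\qquad Bn_2=\Omega(D_{\rm learn}(\varepsilon)/\varepsilon^2).$$

The theorem follows from (11) and (12). ∎

### B.3 Proof of Theorem 4.2

For an integer $M$, let $t=\lfloor(\log_2M)/2\rfloor$ and $v=t/(32M)$. Choose the largest $M$ with $v>480\varepsilon$. Increasing $M$ by one at most halves $v$, so $v\le960\varepsilon$. For small $c$, this gives $M=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ and $36<M<K$.

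Take left vertices $i/(4M)$ and right vertices $1/2+i/(4M)$, for $i\in[M]$. Join consecutive vertices on each side by *path edges*. Then greedily add $B=\lceil M/2\rceil$ *matching edges*, each joining an unmatched left vertex to an unmatched right vertex at graph distance greater than $t$. This is possible because degrees are at most three, so a ball of radius $t$ has at most $3\cdot2^t<M/2$ vertices. The resulting graph has girth at least $t+2$.

Each matching edge $(l,r)$ defines an action with $I(1)=(0,l]$, $I(2)=(l,r]$ and $I(k)=(r,1]$. All remaining actions are copies of $a_0$.

Fix a matching edge $e=(l,r)$ and delete it. Let $d(y)$ be the least number of path edges on a route from $r$ to $y$. Any simple route from $r$ to $l$ has at least $t+1$ edges, and no two matching edges are adjacent. Hence $d(l)\ge t/2$. Define

$$G(y)=\frac{(t/2-d(y))_+}{16M}$$

at the vertices. Interpolate linearly between consecutive vertices, and extend by constants at the ends.

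Then $|G'|\le1/4$ and $G(r)-G(l)=v$. Moreover, $G$ takes equal values at the two ends of every other matching edge. Use Bernoulli rewards with $g_1=1/2$, $g_2=1/2+G'$ and $g_k=1/2+v/4$. Taking $G=0$ instead gives a benign environment.

These environments satisfy (8) and (9) with $m=1$ and $\mathcal C=\{1\}$, where each matching edge is a group and context 2 is the informative context. That context has probability at least $1/4$, so the simulation in Appendix B.2 applies.

For $m=N=1$, Lemma B.1 takes $\Pi$ to be the point mass at zero. The proof of (10) then uses only the benign environment and environments with a single nonzero $\sigma_e=1$, all of which we have constructed. Thus (11) and (12) hold with $B=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ and $n_1=n_2=\Theta(\varepsilon^{-2})$, which proves the theorem. ∎
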